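Claude

*Autonomous unpublished manuscript*

*Original Article*

# The Limits of Proximal Causal Learning with Unclassified Proxies

**Abstract**

Proximal causal learning recovers causal effects under unmeasured confounding once the analyst has allocated $p$ covariates to three buckets: measured confounders, treatment proxies and outcome proxies. In this paper, we determine how much of this allocation must be known, for a binary point treatment under the usual nonparametric assumptions. Allocations carry a natural partial order. Among allocations with both proxy buckets nonempty, a list known to contain a valid one identifies the effect if and only if the list is a chain. For a binary outcome much more is true. Any table of effects for such allocations that lies strictly within the no-assumption bounds, and agrees on comparable allocations, arises from a single observed law. Each allocation then satisfies the proximal assumptions with its own latent confounder. The largest number of effects that one law can support is exactly the central trinomial coefficient, of order $3^p/\sqrt p$, and it is attained on an open set of laws of binary variables. Thus, of the $p\log_2 3$ bits in an allocation, only $\frac12\log_2p+O(1)$ can be left to the data in the worst case. Finally, suppose that every covariate is a proxy, both proxy sets are complete, and the confounder has at most $k$ categories. For fixed $k$, the largest number of possible values of a counterfactual mean is then of exact order $p^{k-1}$.

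## 1 Introduction

The proximal framework of Tchetgen Tchetgen, Ying, Cui, Shi and Miao$^{1}$ replaces exchangeability given measured covariates by a different kind of knowledge. The analyst must say which covariates are treatment-inducing proxies $Z$, which are outcome-inducing proxies $W$, and which are ordinary confounders $X$. Given a correct allocation, completeness and a confounding bridge function, the proximal g-formula identifies the causal effect$^{1,2}$. Such knowledge is often partial. In both of their applications, Tchetgen Tchetgen et al. finish the allocation with an algorithm that ranks candidate proxies by their associations with treatment and outcome. It is therefore natural to ask how much of the allocation can be delegated to the data.

Later work has relaxed the requirement by adding other assumptions. Valid proxies can be found from rank constraints in certain linear models$^{3,4}$. Some invalid treatment proxies can be tolerated under strengthened completeness and bridge conditions$^{5}$. An unknown split of the proxies can be handled when a plurality of retained splits gives the true effect$^{6}$. The three roles have also been learned by neural encoders, with conditions for validity left open$^{7}$. García Meixide and Ríos Insua$^{8}$ treat different allocations as competing causal hypotheses, so that the effect lies in a finite set of candidate answers. To our knowledge, neither the possible shapes of that set nor its largest size has been determined. We address both questions here.

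A linear calculation suggests what to expect. Let $L$ be the vector of covariates, and let $(\beta_{\rm ols},\gamma)$ be the population least squares coefficients of the outcome $Y$ on the treatment $A$ and $L$. Let $\delta$ be the coefficient of $L$ on $A$, and put $K=\mathrm{var}(L-\delta A)^{-1}$. The variable $\{K(L-\delta A)\}_j$ is uncorrelated with $A$ and with every covariate except $L_j$. If $K_{ij}\ne0$, we can subtract a multiple of it from the fitted regression so as to eliminate $L_i$. Hence proximal two-stage least squares with $Z=L_i$, $W=L_j$ and all other covariates in $X$ converges to

$$\beta_{\rm ols}+\gamma_i(K\delta)_j/K_{ij}.$$

Different pairs use different entries of $K$, so their answers need not be related. This calculation does not show that the answers are causal effects in legitimate models, nor does it reveal which allocations are forced to agree.

We show that the answers are governed by a partial order. Rank the buckets as $W<X<Z$ and compare allocations covariate by covariate. Comparable allocations that are compatible with the data always agree (Result 1). For allocations with both proxy buckets nonempty and a binary outcome, there is no other constraint in the interior of the no-assumption bounds (Result 2). This gives an exact count of the possible answers (Result 3). We also determine how the count for one counterfactual mean shrinks when the confounder has few categories, both proxy sets are complete and $X$ is empty (Result 4).

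The next section sets out notation. Section 3 treats identification from a list of allocations, and Sections 4 and 5 give the counts. All proofs are in the Appendix.

## 2 Notation and definitions

Let $P$ be the law of the observed data $(A,L,Y)$, where $A$ is binary, $L=(L_1,\dots,L_p)$ and $p\ge2$. A *full data law* is a law of $(U,L,A,Y_0,Y_1)$, with $U$ unmeasured, the potential outcomes integrable, and $Y=Y_A$. The targets are $\beta(a)=E(Y_a)$ and $\Delta=\beta(1)-\beta(0)$.

An *allocation* $\sigma$ is a partition of $\{1,\dots,p\}$ into possibly empty sets $Z_\sigma,X_\sigma,W_\sigma$. We write $Z,X,W$ for the corresponding subvectors of $L$. The allocation is *proper* if $Z_\sigma$ and $W_\sigma$ are nonempty, and *balanced* if they have equal size.

We call $\sigma$ *valid* for a full data law if the following hold for $a=0,1$ and all integrable $v(U,X)$:

$$(Y_a,W)\perp\!\!\!\perp(A,Z)\mid U,X, \tag{1}$$

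$$\Pr(A=a\mid U,X)>0, \tag{2}$$

$$E\{v(U,X)\mid Z,A=a,X\}=0\ \text{ implies }\ v(U,X)=0, \tag{3}$$

$$E\{Y-h(a,X,W)\mid Z,A=a,X\}=0\ \text{ for some $P$-integrable }h(a,X,W). \tag{4}$$

Relations between random variables are understood almost surely. Under these conditions, every solution $h$ of the bridge equation (4) satisfies the proximal g-formula$^{1,2}$

$$\beta(a)=E\{h(a,X,W)\}. \tag{5}$$

All of our examples also satisfy completeness of the outcome proxy$^{9}$:

$$E\{v(U,X)\mid W,A=a,X\}=0\ \text{ implies }\ v(U,X)=0. \tag{6}$$

We call $\sigma$ *compatible* with $P$ if it is valid for some full data law with observed law $P$. Then (5) determines $\beta(a)$ and $\Delta$ from $P$ and $\sigma$, and we denote these values by $\beta_\sigma(a)$ and $\Delta_\sigma$. Compatibility is stronger than solvability of the bridge equation, since it requires an actual latent variable model. No test can refute a compatible allocation.

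For a binary outcome, put $\pi_a=\Pr(A=a)$ and $\mu_a=E(Y\mid A=a)$. The no-assumption bounds of Manski$^{10}$ are

$$\pi_a\mu_a\le\beta(a)\le\pi_a\mu_a+\pi_{1-a}. \tag{7}$$

They confine $\Delta$ to an interval of length one. Its midpoint uses no covariates and is in error by at most $1/2$.

**Remark 1.** Suppose $U$ is categorical and (1) and (2) hold. Within a stratum $x$, let $u$ range over the categories of positive probability. Condition (3) says that the measures $\Pr(Z\in\cdot\,,U=u,A=a\mid x)$ are linearly independent. Condition (6) says the same of the measures $\Pr(W\in\cdot\mid u,x)$. If the covariates are also categorical, (6) implies (4), because one can solve $\sum_wh(a,x,w)\Pr(w\mid u,x)=E(Y_a\mid u,x)$. Tchetgen Tchetgen et al. mention a further condition, completeness of $W$ for $Z$, in connection with the existence of $h$. We assume existence directly and do not impose that condition.

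## 3 Proximal identification from a list of allocations

Write

$$\sigma\preceq\tau\quad\text{if}\quad Z_\sigma\subseteq Z_\tau\ \text{ and }\ W_\tau\subseteq W_\sigma .$$

A family of allocations is a *chain* if every two of its members are comparable. Moving up this order gives the bridge function fewer arguments and more equations to satisfy. This simple observation already weakens the requirement of a known allocation.

**Result 1.** *If $\sigma\preceq\tau$ are both compatible with $P$, then $\beta_\sigma(a)=\beta_\tau(a)$ for $a=0,1$. Moreover, suppose that an unknown member of a given chain is valid. For each $a$, let $\tau$ be the largest member for which (4) has a solution, and let $h_\tau$ be any such solution. Then $\beta(a)=E(h_\tau)$.*

For example, suppose $X$ is known, and the analyst can list the remaining covariates so that all treatment proxies precede all outcome proxies. The position of the dividing line then need not be known. The rule in Result 1 is a population analogue of downward testing of moment conditions$^{11}$.

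Our main result shows that, among proper allocations, Result 1 cannot be improved.

**Result 2.** *Let $\mathcal F$ be any family of proper allocations. Fix $\pi_0,\pi_1,\mu_0,\mu_1\in(0,1)$ with $\pi_0+\pi_1=1$. For each $\sigma\in\mathcal F$ and $a=0,1$, choose a number $b_\sigma(a)$ strictly between the bounds in (7). The following are equivalent.*

*(i) $b_\sigma=b_\tau$ whenever $\sigma\preceq\tau$ in $\mathcal F$.*

*(ii) There is one observed law, with binary outcome and the given $\pi_a$ and $\mu_a$, with which every $\sigma\in\mathcal F$ is compatible and has $\beta_\sigma=b_\sigma$.*

*In (ii), each covariate may be taken to have at most $2^{2|\mathcal F|+1}$ categories, with all cells of $(A,L,Y)$ having positive probability. Each $\sigma\in\mathcal F$ is then valid for a full data law that has a finite-valued $U$ and also satisfies (6).*

Let $\mathcal M(\mathcal F)$ be the set of full data laws with binary potential outcomes for which some member of $\mathcal F$ is valid.

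**Corollary 1.** *For a nonempty family $\mathcal F$ of proper allocations, $\Delta$ is identified in $\mathcal M(\mathcal F)$ if and only if $\mathcal F$ is a chain. If it is not a chain, every estimator satisfies*

$$\sup_{\mathcal M(\mathcal F)}E|\widehat\Delta-\Delta|\ge 1/2$$

*at every sample size, even if it is given $P$ itself. The bound persists when (6) is imposed and each covariate has at most 32 categories.*

In the worst case, therefore, doubt between just two incomparable allocations leaves the analyst no better off than having measured no covariates.

**Remark 2.** Corollary 1 applies to every data-driven allocation rule, including ranking by strength of association. Any general guarantee for such a rule must use assumptions beyond (1)–(4) and (6). For instance, Yu et al.$^{5}$ fix $W$ and assume that at least a specified number of candidate treatment proxies are valid, the rest belonging in $X$. Unless all candidates are declared valid, this family is not a chain. Some strengthening of the usual conditions, such as theirs, is thus unavoidable.

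**Remark 3.** Agreement across allocations does not by itself give protection. Distinct balanced allocations are incomparable. By Result 2, all but one of the proper balanced allocations can agree on an effect near one end of the no-assumption interval, while the remaining one is the truth and lies near the other end. The order also matters for sensitivity analysis. Moving covariates into $X$ from one proxy bucket cannot change the answer as long as both allocations are compatible. Moving one covariate into $X$ from each proxy bucket, leaving both nonempty, can change it arbitrarily within (7).

## 4 The number of compatible effects

The number of balanced allocations is the central trinomial coefficient

$$T_p=\sum_{d=0}^{\lfloor p/2\rfloor}\frac{p!}{d!\,d!\,(p-2d)!}\sim\frac{3^{p+1/2}}{2\sqrt{\pi p}} .$$

The law in Result 2 is specially constructed. The next result shows that the largest possible number of answers also occurs with binary covariates, and survives small perturbations of the law.

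**Result 3.** *For every $P$, the compatible allocations give at most $T_p$ distinct pairs $(\beta_\sigma(0),\beta_\sigma(1))$. Conversely, there is a nonempty open set of laws on $\{0,1\}^{p+2}$ for which all $T_p$ balanced allocations are compatible and give distinct values of $\Delta_\sigma$. The corresponding full data laws satisfy (6), and in each of them $U$, $Z$ and $W$ have equally many categories.*

The right heart catheterization analysis of Tchetgen Tchetgen et al.$^{1}$ starts from ten physiological measurements and retains four as proxies. The corresponding counts are $T_{10}=8953$ and $T_4=19$. These are worst cases, and we make no claim about that particular data set.

Result 3 also measures the subject matter knowledge that the method needs. Suppose an expert knows a valid proper allocation and reports one of $M$ messages, chosen as a function of that allocation alone. The analyst sees the message and $P$.

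**Corollary 2.** *If $M\ge T_p$, some reporting rule always identifies $\beta(0)$ and $\beta(1)$. If $M<T_p-1$, every reporting rule and estimator have worst-case mean absolute error at least $1/2$ for $\Delta$ with a binary outcome.*

Reporting the entire allocation takes $p\log_23+O(1)$ bits. The least that suffices is $p\log_23-\frac12\log_2p+O(1)$ bits.

## 5 Confounders with few categories

So far the number of categories of $U$ could grow with $p$. Suppose now that it is at most $k$, and that every covariate is a proxy, so that only the split into $Z$ and $W$ is unknown. This also describes the problem within one stratum of a known $X$.

Fix $a$. For an observed law $P$, consider the full data laws that produce $P$, have at most $k$ categories of $U$, and satisfy (1)–(4) and (6) for some allocation with $X$ empty. Let $N(p,k)$ be the maximum over $P$ of the number of values that $\beta(a)$ takes on these laws. The covariates may be continuous, and those in the same bucket may be arbitrarily dependent given $U$.

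**Result 4.** *If $1\le k-1\le p/2$, then*

$$\binom p{k-1}\le N(p,k)\le24^{k-1}\binom p{k-1}.$$

*If $k-1\ge\lfloor p/2\rfloor$, then $N(p,k)=\binom p{\lfloor p/2\rfloor}$. Binary covariates and a binary outcome suffice for the lower bounds.*

For fixed $k$, the $2^p$ splits therefore give only $O(p^{k-1})$ answers, and this exponent is sharp. The lower bound uses questionnaire items that follow a latent class Rasch model$^{12}$. The upper bound shows that each answer is determined by a few covariates from each bucket. Counting the two small sets separately would give exponent $2k-2$. A Pfaffian argument, based on the symmetry of a Hessian matrix, halves it.

**Remark 4.** The restriction to a single stratum is essential. Let $p=3m+1$, with one covariate indexing $m$ strata and the others forming $m$ blocks of three. In stratum $j$, let block $j$ and $(A,Y)$ follow a law from Result 3 with three covariates, and let the other blocks be independent noise. Put the index in $X$, and give each block any of its seven balanced allocations. Every such allocation is compatible, with (6) holding and $U$ at most binary. Its effect is the weighted average of the stratum effects. For generic stratum probabilities, these $7^m$ averages are distinct.

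## 6 Discussion

We have determined how far the classification requirement of proximal causal learning can be relaxed while its other assumptions are kept. Among proper allocations, it can be weakened to knowledge of a chain and no further. This suggests a useful form for subject matter input: an ordering of the proxies from treatment-related to outcome-related, together with a known set of measured confounders.

Our negative results are worst-case statements, and a particular law may be compatible with few allocations. The constructions use weak associations. We have not determined the possible spread of answers under a quantitative lower bound on proxy strength. Result 4 concerns one counterfactual mean, and hence also the effect of treatment on the treated. For $\Delta$, its lower bound holds unchanged, but our argument gives only the square of its upper bound.

## Appendix

### Proof of Result 1

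We first recall why (5) holds. Put $v(U,X)=E\{Y_a-h(a,X,W)\mid U,X\}$. By (1) and (4), $E(v\mid Z,A=a,X)=0$. Hence $v=0$ by (3), and taking expectations gives (5).

Now let $\sigma\preceq\tau$, and let $h_\tau$ solve (4) for $\tau$. It depends only on covariates outside $Z_\tau$, hence only on covariates outside $Z_\sigma$. The residual $Y-h_\tau$ has mean zero given $A=a$ and the covariates outside $W_\tau$. These include the covariates outside $W_\sigma$. By iterated expectations, $h_\tau$ solves (4) for $\sigma$. Both assertions follow from (5), because a valid member of the chain lies at or below the largest member for which (4) is solvable. ∎

### Proof of Result 2

Result 1 shows that (ii) implies (i). For the converse, define $t_a(\sigma)$ by

$$b_\sigma(a)=\mu_a+\pi_{1-a}(1-2a)\,t_a(\sigma). \tag{8}$$

Then $t_a$ agrees on comparable allocations. Strictness in (7) gives

$$0<\mu_a+(a'-a)\,t_a(\sigma)<1,\qquad a,a'\in\{0,1\}. \tag{9}$$

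*Step 1: a linear problem.* We construct a finite index set, each index belonging to one covariate. On it we construct a symmetric matrix $G$ with zero diagonal and vectors $\alpha,\gamma_0,\gamma_1$ with the following property. For every $\sigma\in\mathcal F$ there are vectors $e,c_0,c_1$ such that

$$G_{WZ}\,e=\alpha_W,\qquad G_{ZW}\,c_a=\gamma_{a,Z},\qquad\alpha_W^\top c_a=t_a(\sigma). \tag{10}$$

Here subscripts select the indices belonging to the buckets of $\sigma$. As in general secret sharing constructions$^{13}$, each member of the family receives its own coordinates.

Give covariate $i$ a *left* index $(i,\sigma)$ for each $\sigma\in\mathcal F$ with $i\in Z_\sigma$. Give covariate $j$ two *right* indices $(j,\tau,a)$, $a=0,1$, for each $\tau\in\mathcal F$ with $j\in W_\tau$. Set

$$\gamma_a(i,\sigma)=t_a(\sigma)/|Z_\sigma|,\qquad\alpha(j,\tau,a)=t_a(\tau)/|W_\tau| .$$

Let $\gamma_a$ vanish on right indices and $\alpha$ on left indices. Let $G$ vanish between any two left indices and between any two right indices.

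For each $(\sigma,\tau,a)$, consider the block of $G$ with rows $(i,\sigma)$ and columns $(j,\tau,a)$. It is nonempty because the allocations are proper. We require that

- row $i$ sums to $\gamma_a(i,\sigma)$ whenever $i\in Z_\tau$;
- column $j$ sums to $\alpha(j,\tau,a)$ whenever $j\in W_\sigma$.

A real matrix with prescribed row and column sums exists whenever the two totals agree. If some row or column is unconstrained, choose its sum to make them agree. Otherwise $Z_\sigma\subseteq Z_\tau$ and $W_\tau\subseteq W_\sigma$, that is, $\sigma\preceq\tau$. The totals are then $t_a(\sigma)$ and $t_a(\tau)$, which are equal. So every block can be filled, and we complete $G$ by symmetry.

Given $\sigma$, let $e$ be the indicator of the indices $(\cdot,\sigma)$ and let $c_a$ be the indicator of the indices $(\cdot,\sigma,a)$. The column constraints give the first equation in (10), and the row constraints give the second. The third follows from the definition of $\alpha$.

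*Step 2: the observed law.* Let $L_i$ consist of one $\pm1$ sign for each of its indices and one additional sign $\rho_i$. This is at most $2|\mathcal F|+1$ signs. Write $S$ for the vector of all indexed signs, and $n$ for the total number of signs. Put

$$q(l)=\tfrac12S^\top GS+\sum_i\rho_i,\qquad F_a(l)=1+\varepsilon^2q(l)+\varepsilon a\,\alpha^\top S,$$

and define $P$ by

$$\begin{aligned}\Pr(L=l,A=a)&=\pi_a2^{-n}F_a(l),\\ \Pr(L=l,A=a,Y=1)&=\pi_a2^{-n}\{\mu_aF_a(l)+\varepsilon\gamma_a^\top S\}.\end{aligned} \tag{11}$$

Both $q$ and $S$ average to zero over $l$. For small $\varepsilon>0$, (11) is therefore a strictly positive law with the required $\pi_a$ and $\mu_a$.

*Step 3: the latent categories.* Fix $\sigma\in\mathcal F$ and write $t_a=t_a(\sigma)$. Decompose

$$q=q_1(z,x)+q_2(w,x)+S_Z^\top G_{ZW}S_W,$$

where $q_2$ collects the monomials that contain a sign from $W$ and none from $Z$. Let $V$ be the column space of $G_{WZ}$. It contains $\alpha_W$ by (10). For $\theta=(\theta_0,\theta_1)\in\mathbb R\times V$, define the following affine functions of $\theta$:

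$$\begin{aligned}
\omega_\theta(w,x)&=1+\varepsilon^2\theta_0q_2(w,x)+\varepsilon\theta_1^\top S_W,\\
\nu_{a,\theta}(w,x)&=\mu_a\omega_\theta(w,x)+c_a^\top\theta_1-at_a\theta_0+\varepsilon\theta_0(\gamma_{a,W}^\top S_W+\gamma_{a,X}^\top S_X),\\
y_a(\theta)&=\mu_a+c_a^\top\theta_1-at_a\theta_0 .
\end{aligned}$$

Define also

$$D_a(z,x)=1+\varepsilon^2q_1+\varepsilon a(\alpha_Z^\top S_Z+\alpha_X^\top S_X),\qquad\vartheta_a(z,x)=\frac{(1,\ a\alpha_W+\varepsilon G_{WZ}S_Z)}{D_a(z,x)} .$$

Direct substitution, using (10), gives for $a,a'\in\{0,1\}$

$$D_{a'}\,\omega_{\vartheta_{a'}}=F_{a'},\qquad D_{a'}\,\nu_{a,\vartheta_{a'}}=\mu_aF_{a'}+(a'-a)t_a+\varepsilon\gamma_a^\top S. \tag{12}$$

By (9) and (10), the points $(1,0)$ and $(1,\alpha_W)$ lie in the open convex set where $0<y_0<1$ and $0<y_1<1$. Choose a full-dimensional simplex in $\mathbb R\times V$ that lies in this set and has both points in its interior. A sufficiently thin simplex around a slight extension of the segment joining them will do. The choice does not depend on $\varepsilon$. Let $U$ range over its vertices $u$, and let $\lambda_u(\theta)$ be the barycentric coordinates of $\theta$.

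*Step 4: the full data law.* Set

$$\Pr(L=l,A=a',U=u)=\pi_{a'}2^{-n}D_{a'}(z,x)\,\lambda_u\{\vartheta_{a'}(z,x)\}\,\omega_u(w,x). \tag{13}$$

Given these variables, let $Y_0$ and $Y_1$ be independent Bernoulli variables, with $Y_a$ having mean $\nu_{a,u}(w,x)/\omega_u(w,x)$.

As $\varepsilon\to0$, we have $D_{a'}\to1$, $\omega_u\to1$, $\vartheta_{a'}\to(1,a'\alpha_W)$ and $\nu_{a,u}\to y_a(u)$. For small $\varepsilon$, (13) is thus positive and the Bernoulli means lie in $(0,1)$. One $\varepsilon$ serves for all of the finitely many $\sigma$.

Since $\omega_\theta$ and $\nu_{a,\theta}$ are affine in $\theta$, summing over $u$ produces the two expressions in (12). Taking $a'=a$ shows that the observed law is (11). Summing also over $l$ gives $E(Y_a\mid A=a')=\mu_a+(a'-a)t_a$. Hence $\beta(a)=b_\sigma(a)$ by (8).

*Step 5: validity.* Conditions (1) and (2) follow from the factorization and positivity of (13), because the Bernoulli means depend only on $(u,w,x)$.

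Fix $x$. The functions $1$, $q_2(\cdot,x)$ and the coordinates of $S_W$ are linearly independent, since only $q_2$ involves the signs $\rho_j$, $j\in W_\sigma$. The vertices are affinely independent, so the functions $\omega_u(\cdot,x)$ are linearly independent. This proves (6), and (4) follows from Remark 1.

For (3), the vector $(D_a\lambda_u(\vartheta_a))_u$ is an invertible linear image of

$$D_a\cdot(1,\vartheta_a)=(D_a,\ 1,\ a\alpha_W+\varepsilon G_{WZ}S_Z).$$

It suffices to show that these vectors span $\mathbb R\times\mathbb R\times V$ as $z$ varies. Flipping $\rho_i$ for some $i\in Z_\sigma$ changes only the first coordinate, so the span contains $(1,0,0)$. Flipping the coordinates of $S_Z$ then shows that it contains $\{0\}\times\{0\}\times V$. Any one of the vectors supplies the remaining direction. ∎

### Proof of Corollary 1

Chains are covered by Result 1. Otherwise take two incomparable members of $\mathcal F$ and apply Result 2 to this pair. For any $\eta>0$ we obtain two full data laws with the same observed law and effects more than $1-\eta$ apart. Both satisfy (6), and each covariate has at most $2^5$ categories. An estimator has the same distribution under the two laws, so its two mean absolute errors sum to at least $1-\eta$. ∎

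### Proof of Result 3 and Corollary 2

We use the theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk$^{14}$: a product of finite chains can be partitioned into chains, each containing exactly one element of a given middle level. Coding $W,X,Z$ as $0,1,2$ identifies $\preceq$ with the product order on $\{0,1,2\}^p$. Its middle level consists of the balanced allocations. The allocations thus split into $T_p$ chains, and Result 1 gives the upper bound.

The same partition proves the first assertion of Corollary 2, since the expert can report the chain. If $M<T_p-1$, two of the $T_p-1$ proper balanced allocations share a message, and Corollary 1 applies to that pair.

It remains to construct the open set. For a law $f$ on $\{0,1\}^p$, a balanced $\sigma$ and a value $x$, let $F=F^{\sigma,x}$ be the square matrix with entries $f(z,x,w)$, rows indexed by $z$ and columns by $w$. Each determinant is a nonzero homogeneous polynomial in $f$. We may therefore fix $f>0$ for which all these matrices are invertible. Let $P^\circ$ give $L$ this law, with $A$ and $Y$ independent fair coins, independent of $L$.

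Factor each $F$ as $KR$ with $K=I+\eta\mathbf 1\mathbf 1^\top$. For small $\eta>0$, both factors are invertible and entrywise positive. For $P$ near $P^\circ$, let $F_{ay}$ be the matrix with entries $P(z,x,w,a,y)$, and put

$$F_a=F_{a0}+F_{a1},\qquad K_a=F_aR^{-1},\qquad R_{ay}=K_a^{-1}F_{ay}.$$

At $P^\circ$ we have $K_a=K/2$ and $R_{ay}=R/2$. These matrices therefore remain positive and invertible nearby, and $R_{a0}+R_{a1}=R$. Define

$$\Pr(z,x,w,a,u)=K_a(z,u)R(u,w),$$

and let $Y_a$ be conditionally Bernoulli with mean $R_{a1}(u,w)/R(u,w)$. This law produces $P$ and satisfies (1) and (2). By invertibility and Remark 1, it satisfies (3), (4) and (6). So all balanced allocations are compatible throughout a neighborhood of $P^\circ$, with

$$\beta_\sigma(a)=\sum_x\mathbf 1^\top(F_0+F_1)F_a^{-1}F_{a1}\mathbf 1 . \tag{14}$$

Within this neighborhood, keep $\Pr(L=l,A=1)=f(l)/2$ and $\Pr(Y=1\mid L,A=0)=1/2$. Vary $g(l)=\Pr(L=l,A=0)$ and $m(l)=\Pr(L=l,A=1,Y=1)$. Then $\beta_\sigma(0)=1/2$ and

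$$\beta_\sigma(1)=\sum_lm(l)+2\sum_{l,\tilde l}g(l)\,k_\sigma(l,\tilde l)\,m(\tilde l),\qquad k_\sigma(l,\tilde l)=1(x=\tilde x)\,(F^{\sigma,x})^{-1}(w,\tilde z).$$

The kernel $k_\sigma$ determines $\sigma$. It does not depend on $l_i$ for $i\in Z_\sigma$. It does depend on $l_i$ for $i\in X_\sigma$, through the indicator, and for $i\in W_\sigma$, because the rows of an invertible matrix are distinct. In the same way, it is free of $\tilde l_j$ exactly when $j\in W_\sigma$.

The $T_p$ bilinear forms are thus distinct. They remain so when $g$ is restricted to $\sum_l g(l)=1/2$, since that hyperplane spans the whole space. A generic $(g,m)$ near $(f/2,f/4)$ therefore makes all $\Delta_\sigma$ distinct. By continuity of (14), they remain distinct on an open set of laws. ∎

### Proof of Result 4: lower bound

By symmetry take $a=1$. Let $l\in\{0,1\}^p$ and $|l|=\sum_il_i$. For positive numbers $e_1,\dots,e_p$, write $e^l=\prod_ie_i^{l_i}$. With $C$ a normalizing constant, define

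$$\Pr(L=l,A=a)=Ce^l\Big\{\sum_{u=1}^ku^{|l|}+(1-a)\varepsilon(k+1)^{|l|}\Big\},\qquad\Pr(L=l,A=a,Y=1)=aCe^l .$$

Lagrange interpolation gives numbers $\ell_u$ such that $\sum_{u=1}^k\ell_uu^j=(k+1)^j$ for $0\le j\le k-1$, with $\ell_1=(-1)^{k-1}$. Put any $k-1$ covariates in $W$ and the rest in $Z$, and set

$$\Pr(L=l,A=a,U=u)=Ce^l\big\{u^{|z|}+(1-a)\varepsilon\ell_u(k+1)^{|z|}\big\}u^{|w|},\qquad Y_1=1(U=1),\quad Y_0=0 .$$

For small $\varepsilon>0$ these probabilities are positive. They reproduce the observed law because $|w|\le k-1$, and they satisfy (1) and (2). Both $|w|$ and $|z|$ take every value in $\{0,\dots,k-1\}$. Invertibility of the Vandermonde matrix gives (6), and also (3) for small $\varepsilon$. Condition (4) follows from Remark 1. Finally,

$$\beta(1)=\Pr(U=1)=2C\prod_i(1+e_i)+C\varepsilon\ell_1\prod_i\{1+(k+1)e_i\}\prod_{j\in W_\sigma}\frac{1+e_j}{1+(k+1)e_j}.$$

Each ratio in the last product can be chosen freely in $(1/(k+1),1)$. A generic choice makes all $\binom p{k-1}$ values distinct.

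Allocations with $X$ empty form a product of $p$ two-element chains. By the chain partition theorem and Result 1, they never give more than $\binom p{\lfloor p/2\rfloor}$ values. Since $N(p,k)$ is nondecreasing in $k$, this also proves the exact formula for $k-1\ge\lfloor p/2\rfloor$. ∎

### Proof of Result 4: upper bound

We need a lemma in the spirit of the generalized Wronskian criterion$^{15}$.

**Lemma.** *Let $\kappa(s)$ be a vector of $r$ polynomials, linearly independent over $\mathbb R$, with coefficients in a field $\mathbb K\subset\mathbb R$. Let the coordinates of the real point $s^\circ$ be algebraically independent over $\mathbb K$. Let $\mathcal I$ be a set of variables such that every first derivative $\partial_v\kappa(s^\circ)$ lies in the span of $\kappa(s^\circ)$ and $\{\partial_i\kappa(s^\circ):i\in\mathcal I\}$. Then the values of $\kappa$ span $\mathbb R^r$ even when the variables outside $\mathcal I$ are held at $s^\circ$.*

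*Proof.* Evaluation at $s^\circ$ embeds the field of rational functions $\mathbb K(s)$ in $\mathbb R$, and so preserves ranks of matrices. Let $\mathcal E$ be the $\mathbb K(s)$-span of the derivatives of $\kappa$ of all orders, including zero, in the variables $\mathcal I$. By hypothesis, $\partial_v\kappa\in\mathcal E$ for every $v$. By the product rule, $\mathcal E$ is closed under $\partial_i$ for $i\in\mathcal I$. Since derivatives commute, it follows that $\mathcal E$ is closed under every $\partial_v$. Hence it contains all derivatives of $\kappa$.

Suppose a real vector $c$ is orthogonal to the restricted values of $\kappa$. Then it is orthogonal to all derivatives at $s^\circ$ in the variables $\mathcal I$, and therefore to all derivatives at $s^\circ$. Thus $c^\top\kappa$ is the zero polynomial, and $c=0$. ∎

Fix $P$ and $a$. For each allocation that qualifies in the definition of $N(p,k)$, fix one full data law, with $r\le k$ latent categories of positive probability. By (5), this choice does not affect $\beta_\sigma(a)$.

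*Step 1: generating polynomials.* Linear independence of finitely many measures on a product space is witnessed by finitely many rectangles. We may therefore coarsen each $L_i$ to finitely many categories while keeping the linear independence in Remark 1 for all the chosen laws. Conditions (1) and (2) and the values $\beta_\sigma(a)$ are unchanged.

Introduce a variable $s_{ic}$ for each category $c$ of each covariate $i$. Write $s^L=\prod_is_{i,L_i}$, and define $s^Z$ and $s^W$ similarly. For the law attached to $\sigma$, define four vectors of polynomials with components

$$\begin{aligned}\kappa_u&=E\{1(A=a,U=u)s^Z\},&\bar\kappa_u&=E\{1(U=u)s^Z\},\\ \omega_u&=E(s^W\mid U=u),&\nu_u&=E(Y_as^W\mid U=u).\end{aligned}$$

The components of $\kappa$ are linearly independent by (3), and those of $\omega$ by (6). Condition (1) gives

$$f:=E\{1(A=a)s^L\}=\kappa^\top\omega,\qquad g:=E(s^L)=\bar\kappa^\top\omega,\qquad m:=E\{1(A=a)Ys^L\}=\kappa^\top\nu .$$

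These three polynomials depend only on $P$. The counterfactual polynomial is

$$m^*_\sigma:=E(Y_as^L)=\bar\kappa^\top\nu,$$

and its value at $s=(1,\dots,1)$ is $\beta_\sigma(a)$.

Let $\mathbb K$ be the field generated by the finitely many coefficients of all these polynomials, over all qualifying $\sigma$. Fix a real point $s^\circ$ whose coordinates are algebraically independent over $\mathbb K$. In particular, $f(s^\circ)\ne0$.

*Step 2: certificates.* Let $I\subseteq Z_\sigma$ and $J\subseteq W_\sigma$. Hold at $s^\circ$ the variables of all covariates outside $I\cup J$, and write $s_I,s_J$ for the others. Call $(I,J)$ a *certificate* for $\sigma$ if the values $\kappa(s_I)$ span $\mathbb R^r$ and so do the values $\omega(s_J)$. We claim that two allocations $\sigma,\tau$ with a common certificate give the same answer.

There is a finite linear combination $\Lambda$ of point evaluations in $s_J$ such that $\Lambda\omega_\sigma=\nu_\sigma(s^\circ)$. Consequently,

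$$\Lambda f(s_I,\cdot)=m(s_I,s_J^\circ)\ \text{ for all }s_I,\qquad\Lambda g(s_I^\circ,\cdot)=m_\sigma^*(s^\circ).$$

In the factorization for $\tau$, the first identity reads

$$\kappa_\tau(s_I)^\top\{\Lambda\omega_\tau-\nu_\tau(s^\circ)\}=0\quad\text{for all }s_I .$$

Hence $\Lambda\omega_\tau=\nu_\tau(s^\circ)$, and so $\Lambda g(s_I^\circ,\cdot)=m^*_\tau(s^\circ)$. Thus $m_\sigma^*-m_\tau^*$ vanishes at $s^\circ$. By algebraic independence it is the zero polynomial, which proves the claim.

It now suffices to find a short list that contains a certificate for every qualifying allocation.

*Step 3: a common symmetric matrix.* Let $H$ have entries

$$H_{vv'}=(f\,\partial_v\partial_{v'}f-\partial_vf\,\partial_{v'}f)(s^\circ).$$

It is symmetric and does not depend on the allocation. Fix $\sigma$, and let $d$ be the rank of the block $H_{ZW}$.

Let $B_Z$ have as its columns $\kappa(s^\circ)$ and the first derivatives of $\kappa$ at $s^\circ$. Define $B_W$ from $\omega$ in the same way. Then

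$$B_Z^\top B_W=\begin{pmatrix}f&(\partial_Wf)^\top\\ \partial_Zf&\partial_Z\partial_Wf\end{pmatrix}(s^\circ).$$

The Schur complement of the upper left entry is $H_{ZW}/f(s^\circ)$. The product therefore has rank $d+1$, so $d\le k-1$. Sylvester's rank inequality gives

$$(\operatorname{rank}B_Z-d-1)+(\operatorname{rank}B_W-d-1)\le r-1-d\le k-1-d. \tag{15}$$

Take any nonsingular $d\times d$ submatrix of $H_{ZW}$. The corresponding $d$ columns of $B_Z$, together with its first column, are linearly independent. The same holds for $B_W$. By (15), both sets extend to bases of the respective column spaces using at most $k-1-d$ further columns in total. By the Lemma, the covariates to which the selected variables belong form a certificate.

*Step 4: a short list of submatrices.* Let $i(v)$ be the covariate to which variable $v$ belongs. For $\xi\in\mathbb R^p$, define

$$\Omega(\xi)_{vv'}=(\xi_{i(v)}-\xi_{i(v')})H_{vv'} .$$

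This matrix is skew-symmetric because $H$ is symmetric. For a set $D$ of $2d$ variables, let $\phi_D(\xi)$ be the Pfaffian of its principal submatrix on $D$, with $\phi_\emptyset=1$. This is a homogeneous polynomial of degree $d$ in $\xi$, and its square is the determinant of that submatrix.

Choose a collection $\mathcal D_d$ of such sets whose Pfaffians form a basis for the span of all the $\phi_D$ with $|D|=2d$. The collection does not depend on $\sigma$, and

$$|\mathcal D_d|\le\binom{p+d-1}d .$$

When $\xi$ is the indicator of $Z_\sigma$,

$$\Omega(\xi)=\begin{pmatrix}0&H_{ZW}\\-H_{ZW}^\top&0\end{pmatrix}.$$

So $\phi_D(\xi)\ne0$ exactly when $D$ has $d$ variables in each bucket and selects a nonsingular submatrix of $H_{ZW}$. Some $D$ does so, since $H_{ZW}$ has rank $d$. By the choice of basis, some $D\in\mathcal D_d$ does so as well.

*Step 5: counting.* Every qualifying allocation thus has a certificate specified by

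- a number $d\le k-1$ and a set $D\in\mathcal D_d$;
- a split of $D$ between the two buckets, of which there are at most $4^d$;
- at most $k-1-d$ further pairs consisting of a covariate and a bucket, out of $2p$ such pairs.

By Step 2 and Vandermonde's convolution,

$$N(p,k)\le4^{k-1}\sum_{d=0}^{k-1}\binom{p+d-1}d\binom{2p+k-1-d}{k-1-d}=4^{k-1}\binom{3p+k-1}{k-1}.$$

Finally, when $k-1\le p/2$,

$$\binom{3p+k-1}{k-1}\Big/\binom p{k-1}=\prod_{j=1}^{k-1}\frac{3p+j}{p-k+1+j}\le6^{k-1}.$$

This proves the upper bound. ∎

## References

1. Tchetgen Tchetgen, E.J., Ying, A., Cui, Y., Shi, X. and Miao, W., 2020. An introduction to proximal causal learning. arXiv:2009.10982.
2. Miao, W., Geng, Z. and Tchetgen Tchetgen, E.J., 2018. Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika, 105(4), pp.987–993.
3. Kummerfeld, E., Lim, J. and Shi, X., 2024. Data-driven automated negative control estimation (DANCE): search for, validation of, and causal inference with negative controls. Journal of Machine Learning Research, 25. arXiv:2210.00528.
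4. Xie, F. et al., 2024. Automating the selection of proxy variables of unmeasured confounders. arXiv:2405.16130.
5. Yu, M., Shi, X. and Tchetgen Tchetgen, E.J., 2025. Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.
6. Jung, Y., 2026. Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.
7. Tang, Y. and Wang, Y., 2026. Proximal causal learning under unmeasured confounding. arXiv:2610.04519.
8. García Meixide, C. and Ríos Insua, D., 2026. Identification multiplicity across study designs. arXiv:2611.29908.
9. Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E.J., 2024. Semiparametric proximal causal inference. Journal of the American Statistical Association, 119(546), pp.1348–1359.
10. Manski, C.F., 1990. Nonparametric bounds on treatment effects. American Economic Review, 80(2), pp.319–323.
11. Andrews, D.W.K., 1999. Consistent moment selection procedures for generalized method of moments estimation. Econometrica, 67(3), pp.543–564.
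12. Lindsay, B., Clogg, C.C. and Grego, J., 1991. Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. Journal of the American Statistical Association, 86(413), pp.96–107.
13. Ito, M., Saito, A. and Nishizeki, T., 1989. Secret sharing scheme realizing general access structure. Electronics and Communications in Japan, Part III, 72(9), pp.56–64.
14. de Bruijn, N.G., van Ebbenhorst Tengbergen, C. and Kruyswijk, D., 1951. On the set of divisors of a number. Nieuw Archief voor Wiskunde (2), 23, pp.191–193.
15. Bostan, A. and Dumas, P., 2010. Wronskians and linear independence. American Mathematical Monthly, 117(8), pp.722–727.
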